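# Determining sets for the boundary and the skeleta of subdifferentials and maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract** The boundary of the subdifferential at $\bar x$ of a finite convex function on $\mathbb R^n$ is known to be the upper limit of the subdifferentials at the points $x\ne\bar x$. We ask which of these points are needed. We prove that the upper limit can be restricted to a set $E$, for all convex functions at once, if and only if $E$ meets every arc of finite total curvature issuing from $\bar x$. More generally, for $0\le k\le n-1$, the restricted upper limit always contains the $k$-skeleton of the subdifferential if and only if $E$ meets every $(n-k)$-dimensional d.c. (difference of convex) sector with vertex $\bar x$. The same sets work for all maximal monotone operators on $\mathbb R^n$. The key tool is a d.c. selection theorem for approximate zeros of monotone operators, which needs no convex potential. As an application, we characterize the sets on which the calmness moduli of continuous linear semi-infinite systems can be computed.

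**Keywords** Variational analysis · Subdifferentials · Maximal monotone operators · D.c. mappings · Calmness

## 1 Introduction

Let $A:\mathbb R^n\rightrightarrows\mathbb R^n$ be a maximal monotone operator, for instance the subdifferential $\partial f$ of a convex function $f:\mathbb R^n\to\mathbb R$. Given $\bar x\in\mathbb R^n$ and $E\subset\mathbb R^n\setminus\{\bar x\}$, we deal with the upper limit
$$A_E(\bar x):=\limsup_{x\to\bar x,\ x\in E}A(x),$$
which consists of the limits of all convergent sequences $p_j\in A(x_j)$ with $x_j\in E$ and $x_j\to\bar x$. For the largest possible $E$ one has
$$\operatorname{bd}A(\bar x)=\limsup_{x\to\bar x,\ x\ne\bar x}A(x).\tag{1}$$
Cánovas, Hantoute, Parra and Toledo [4, Theorem 3.1] proved (1) for $A=\partial f$ and used it to compute calmness moduli in linear semi-infinite optimization. The formula was extended to maximal monotone operators in [9, 13].

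We ask which sets $E$, chosen independently of $A$, may replace $\mathbb R^n\setminus\{\bar x\}$ in (1). At interior points of the domain, a dense set recovers $A(\bar x)$ after taking convex hulls, and so it recovers the extreme points (see [14, Theorem 25.6] and [13, Corollary 4.1]). The boundary behaves differently. For the convex function $f(t,y)=|y-t^2|+t^2$ we have $\operatorname{bd}\partial f(0)=\{0\}\times[-1,1]$, but the open dense set $E=\{y\ne t^2\}$ only yields the two endpoints. In contrast, we shall see that some other $C^1$ curves through the origin can be deleted without affecting (1) for any $A$.

The extreme points and the boundary of a closed convex set $K\subset\mathbb R^n$ are the first and the last of its skeleta
$$\operatorname{ext}_0K\subset\operatorname{ext}_1K\subset\dots\subset\operatorname{ext}_{n-1}K=\operatorname{bd}K,$$
where $\operatorname{ext}_kK$ is the union of the faces of dimension at most $k$. Our main contribution, Theorem 4.1, answers the question for each of them. For $0\le k\le n-1$, the following are equivalent:

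- $E$ meets every $(n-k)$-dimensional d.c. sector at $\bar x$;
- $\operatorname{ext}_kA(\bar x)\subset A_E(\bar x)$ for every maximal monotone $A$;
- the same inclusion holds for the subdifferential of every finite convex function.

Here a d.c. sector is the graph of a d.c. mapping over a truncated open cone (Definition 2.1). In particular, (1) can be restricted to $E$ exactly when $E$ meets every arc of finite total curvature issuing from $\bar x$. Note also that a set which works for subdifferentials works automatically for all maximal monotone operators. The main tool is Theorem 3.1, which selects approximate zeros of a family of monotone operators as a d.c. function of the parameter. All our arguments are finite-dimensional.

The closest antecedents concern the propagation of singularities of semiconcave functions. Albano and Cannarsa [1] showed that a boundary point of the superdifferential which is not a limit of gradients produces a Lipschitz singular set, with dimension bounded below by that of a normal cone; see also [3]. Zajíček [20] obtained d.c. singular arcs in the plane and left the case $n>2$ open. Miura and Tanaka [12] obtained d.c. hypersurfaces for distance functions, and Veselý [17] proved a related connectedness property of monotone operators. Upper limits along the set $\{f>f(\bar x)\}$, which depends on $f$, are studied in [6, 11].

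In [19, 20], d.c. functions arise as differences of partial minima of tilted copies of $f$. That device needs a potential $f$, and it locates a point only when the subdifferential there is thick in all transversal directions. We keep the idea of tilting and remove both restrictions. The potential is replaced by a volume comparison (Proposition 3.1), in the spirit of Aleksandrov's maximum principle [8]. Thickness is replaced by an average modelled on the Steiner point [16], followed by finitely many corrections of Ekeland type [7].

Section 2 fixes the notation. Section 3 proves the selection theorem. Section 4 contains the characterization and shows that each boundary point is reached along a single d.c. arc. Section 5 deals with calmness moduli.

## 2 Preliminaries

We write $|\cdot|$, $\langle\cdot,\cdot\rangle$, $d$ and $\mathbb B$ for the Euclidean norm, inner product, distance and closed unit ball. If $K\subset\mathbb R^n$ is closed and convex and $u\in K$, then
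$$\operatorname{lin}(K,u):=\{w\mid u\pm\varepsilon w\in K\text{ for some }\varepsilon>0\}$$
is a linear subspace. The *$k$-skeleton* of $K$ is
$$\operatorname{ext}_kK:=\{u\in K\mid \dim\operatorname{lin}(K,u)\le k\}.$$

We use the following standard facts about monotone operators on a Euclidean space (see [15, Chapter 12]).

- **(M1)** A maximal monotone operator has closed graph and convex values. A monotone operator with bounded range is maximal if and only if its graph is closed and all its values are nonempty and convex.
- **(M2)** If $A$ is maximal monotone and $\lambda>0$, then $A+\lambda I$ is onto.
- **(M3)** If $A$ is maximal monotone and its domain meets $\operatorname{int}\mathbb B$, then $A+N_{\mathbb B}$ is maximal monotone, where $N_{\mathbb B}$ is the normal cone mapping of $\mathbb B$.

A mapping $\varphi:V\to W$ between Euclidean spaces is called *d.c.* if each of its coordinates is the difference of two Lipschitz convex functions on $V$. Locally this is the usual notion [18]. A Lipschitz mapping on a compact interval extends to a d.c. mapping on $\mathbb R$ if and only if its derivative agrees almost everywhere with a function of bounded variation.

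**Definition 2.1** Let $1\le\nu\le n$. A *$\nu$-dimensional d.c. sector at $\bar x$* is a set
$$\Sigma=\left\{\bar x+t+\varphi(t)\ \middle|\ t\in V,\ 0<|t|<\eta,\ \left|\tfrac{t}{|t|}-e\right|<\eta\right\},\tag{2}$$
where $V\subset\mathbb R^n$ is a $\nu$-dimensional subspace, $e\in V$ is a unit vector, $0<\eta<1$, and $\varphi:V\to V^\perp$ is d.c. with $\varphi(0)=0$. For $\nu=1$ we call $\Sigma$ a *d.c. arc at $\bar x$*.

A rectifiable arc has *finite total curvature*, or finite turn, if its unit tangent has bounded variation as a function of arc length [2]. Every d.c. arc has this property. Conversely, an arc of finite total curvature issuing from $\bar x$ begins as a Lipschitz graph over its initial tangent, with derivative of bounded variation. Hence it contains a d.c. arc at $\bar x$.

## 3 On d.c. selections of approximate zeros

Throughout this section $V$ and $W$ are Euclidean spaces and $\nu:=\dim V\ge1$. Proposition 3.1 and Lemma 3.1 prepare the proof of Theorem 3.1. The proposition extracts convex functions from monotonicity alone, and it assumes no continuity of the data.

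**Proposition 3.1** *Let $\gamma_-,\gamma_+:V\to\mathbb R$, and let $M_-,M_+:V\to V$ be monotone mappings with $|M_\pm|\le L$, where $L>0$. Assume that*
$$\gamma_+(t)-\gamma_-(s)+\langle M_+(t)-M_-(s),t-s\rangle\ge0\quad\text{for all }s,t\in V.\tag{3}$$
*Then there are convex $2\nu L$-Lipschitz functions $g,h:V\to\mathbb R$ such that $\gamma_-\le g-h\le\gamma_+$.*

*Proof* Put $R:=2\nu L$. The pairs $(g,h)$ of convex $R$-Lipschitz functions with $h(0)=0$ and $\gamma_-(0)\le g(0)\le\gamma_+(0)$ form a compact set for pointwise convergence. Adding the same constant to $g$ and $h$ does not change $g-h$. By the finite intersection property, it therefore suffices to obtain the inequalities on an arbitrary finite set $P\ni0$.

For $v\in\mathbb R^P$ and $t\in P$ define
$$\hat v(x):=\max_{|p|\le R}\ \min_{s\in P}\{v(s)+\langle p,x-s\rangle\},$$
$$C_t(v):=\{p\in R\mathbb B\mid t\text{ minimizes }v-\langle p,\cdot\rangle\text{ on }P\}.$$
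The function $\hat v$ is convex and $R$-Lipschitz, depends continuously on $v$, and satisfies $\hat v\le v$ on $P$. The compact sets $C_t(v)$ cover $R\mathbb B$. Moreover,
$$p\in C_t(v)\ \Longrightarrow\ \hat v(t)=v(t)\ \text{ and }\ p\in\partial\hat v(t).\tag{4}$$

Given $v$, set successively
$$g:=\hat v,\qquad w:=(g-\gamma_-)|_P,\qquad h:=\hat w,\qquad \Psi(v):=(h+\gamma_+)|_P.$$
The mapping $v\mapsto\Psi(v)-\Psi(v)(0)$ is continuous, and its range is bounded because $h$ is $R$-Lipschitz. By Brouwer's theorem there are $v\in\mathbb R^P$ and $\lambda\in\mathbb R$ with $v=\Psi(v)+\lambda$. For the corresponding $g,w,h$, the inequalities $h\le w$ and $g\le v$ on $P$ give
$$\gamma_-\le g-h\le\gamma_++\lambda\quad\text{on }P.$$

It remains to see that $\lambda\le0$. Suppose that $\lambda>0$, and consider
$$U_+:=\bigcup_{t\in P}\big(C_t(v)+M_+(t)\big),\qquad U_-:=\bigcup_{s\in P}\big(C_s(w)+M_-(s)\big).$$
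By (4) and the monotonicity of $\partial g+M_+$, two pieces of $U_+$ with different indices intersect within a hyperplane. Translations preserve volume, so $\operatorname{vol}U_+\ge\operatorname{vol}(R\mathbb B)$. The same holds for $U_-$.

Now let $p\in C_t(v)$ and $\tilde p\in C_s(w)$. By (4),
$$\langle p-\tilde p,t-s\rangle\ge g(t)-g(s)-h(t)+h(s)=\gamma_+(t)+\lambda-\gamma_-(s).$$
Together with (3), this yields
$$\langle p+M_+(t)-\tilde p-M_-(s),t-s\rangle\ge\lambda>0.$$
Thus $U_+$ and $U_-$ are disjoint subsets of $(R+L)\mathbb B$. Comparing volumes, we reach the contradiction $2\le(1+\frac1{2\nu})^\nu<\exp(1/2)$. □

**Definition 3.1** A family $(A_t)_{t\in V}$ of maximal monotone operators on $W$ is *admissible* if the following conditions hold.

(a) There is $L>0$, and to each triple $(t,y,q)$ with $q\in A_t(y)$ one can assign a vector $\tau\in V$, so that $|q|\le L$, $|\tau|\le L$, and any two triples satisfy
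$$\langle\tau-\tilde\tau,t-\tilde t\rangle+\langle q-\tilde q,y-\tilde y\rangle\ge0.\tag{5}$$

(b) For each $t$, the product $\langle q,y\rangle$ is bounded below on $\operatorname{gph}A_t$.

**Lemma 3.1** *Let $(A_t)$ be admissible. Then so are the following families:*

(i) *$A_t+\lambda\,\partial|\cdot|$, where $\lambda>0$;*

(ii) *$s\mapsto\Pi A_t(z(t)+s)$, $s\in W_0$, where $z:V\to W$ is d.c. and $\Pi$ is the orthogonal projection onto a subspace $W_0\subset W$.*

*Proof* In both cases maximality follows from (M1). For (i), decompose each element of the sum in any way and keep the vector $\tau$ of its $A_t$-part. Conditions (a) and (b) are then immediate.

For (ii), write $z_i=g_i-h_i$ in an orthonormal basis, with $g_i,h_i$ convex and Lipschitz. We use $\sum_i(g_i+h_i)$ as a control function, in the sense of [18]. For $|q|\le L$, the function
$$G_q:=\langle q,z(\cdot)\rangle+L\sum_i(g_i+h_i)$$
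is convex, with a Lipschitz constant independent of $q$. Given a triple $(t,s,q_0)$ of the new family, choose $q\in A_t(z(t)+s)$ with $\Pi q=q_0$. Let $\tau$ be the vector assigned to $(t,z(t)+s,q)$, and choose $\xi\in\partial G_q(t)$. For two such triples,
$$\langle\xi-\tilde\xi,t-\tilde t\rangle\ge G_q(t)-G_q(\tilde t)-G_{\tilde q}(t)+G_{\tilde q}(\tilde t)=\langle q-\tilde q,z(t)-z(\tilde t)\rangle.$$
Combining this with (5) shows that the assignment $\tau+\xi$ satisfies (a). Condition (b) follows from $\langle q_0,s\rangle\ge\langle q,z(t)+s\rangle-L|z(t)|$. □

**Theorem 3.1** *Let $(A_t)_{t\in V}$ be an admissible family on $W$ and let $\rho>0$. Then there is a d.c. mapping $\varphi:V\to W$ such that, for every $t\in V$, some $q\in A_t(\varphi(t))$ satisfies*
$$|q|\le3\rho\qquad\text{and}\qquad\langle q,\varphi(t)\rangle\le-\rho|\varphi(t)|.\tag{6}$$
*In particular, $\varphi(t)=0$ whenever $d(0,A_t(0))<\rho$.*

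*Proof* The last assertion follows from (6), since monotonicity gives $\langle q,\varphi(t)\rangle\ge-|q_0|\,|\varphi(t)|$ for every $q_0\in A_t(0)$.

We argue by induction on $m:=\dim W$, the case $m=0$ being trivial. Let $m\ge1$ and identify $W$ with $\mathbb R^m$, with canonical basis $e_1,\dots,e_m$. The family
$$B_t:=A_t+2\rho\,\partial|\cdot|$$
is admissible, with some constant $L\ge\rho$. It suffices to find a d.c. mapping $\varphi$ such that
$$d(0,B_t(\varphi(t)))\le\rho\quad\text{for all }t.\tag{7}$$
Indeed, (7) gives $q\in A_t(\varphi(t))$ and $\zeta\in\partial|\cdot|(\varphi(t))$ with $|q+2\rho\zeta|\le\rho$, and (6) follows.

Put $\rho_j:=(22m)^{j-m-1}\rho$ for $j=1,\dots,m+1$. Choose $\varepsilon>0$ and $0<r\le\rho_1/2$ so small that the increasing numbers
$$c_0:=m\varepsilon,\qquad c_j:=\Big(1+\frac{4L}{\rho_1}\Big)c_{j-1}+\frac{4r}{\rho_1}\quad(j=1,\dots,m)$$
satisfy $c_m\le1/(4m)$.

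*Step 1. An average of solutions.* Let $(\alpha_i)_{i\in\mathbb Z}$ be the probability weights proportional to $(1+\varepsilon)^{-|i|}$. Then
$$|\alpha_{i-1}-\alpha_i|\le\varepsilon\alpha_i,\qquad\sum_i\sqrt{\alpha_i}<\infty.$$
For a small enough $\kappa>0$ there are numbers $\pi_i\in[-r/m,r/m]$, $i\in\mathbb Z$, with $\pi_{i+1}-\pi_i=\kappa\sqrt{\alpha_i}$. For $I=(i_1,\dots,i_m)\in\mathbb Z^m$ set
$$\alpha_I:=\alpha_{i_1}\cdots\alpha_{i_m},\qquad p_I:=(\pi_{i_1},\dots,\pi_{i_m}),$$
so that $|p_I|\le r$.

By (b), there is $C(t)\ge0$ such that $\langle b,y\rangle\ge2\rho|y|-C(t)$ whenever $b\in B_t(y)$. For $\lambda>0$, the inclusion $p_I\in B_t(y)+\lambda y$ has a solution by (M2), and this solution satisfies $|y|\le C(t)/\rho$. Letting $\lambda\downarrow0$, we can choose points $Y_I(t)$ with
$$p_I\in B_t(Y_I(t)),\qquad|Y_I(t)|\le C(t)/\rho.$$
Let $\tau_I(t)$ be the vector assigned to $(t,Y_I(t),p_I)$. By (5), each $\tau_I$ is a monotone mapping. Define the mean and the spread of these points by
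$$z(t):=\sum_I\alpha_IY_I(t),\qquad D(t):=\sum_I\alpha_I|Y_I(t)-z(t)|.$$
No regularity of $z$ or $D$ will be needed.

*Step 2. A d.c. mapping close to the average.* Fix $j$. The weights $\omega_I:=\alpha_I/(\pi_{i_j+1}-\pi_{i_j})$ are summable. Hence
$$M_-:=\sum_I\omega_I\tau_I,\qquad M_+:=\sum_I\omega_I\tau_{I+e_j}$$
are bounded monotone mappings. Put
$$\gamma_-:=\langle z,e_j\rangle,\qquad\gamma_+:=\sum_I\alpha_I\langle Y_{I+e_j},e_j\rangle.$$
Apply (5) to the triples $(t,Y_{I+e_j}(t),p_{I+e_j})$ and $(s,Y_I(s),p_I)$, multiply by $\omega_I$, and sum over $I$. The result is exactly (3). Moreover,
$$\gamma_+-\gamma_-=\sum_I(\alpha_{I-e_j}-\alpha_I)\langle Y_I-z,e_j\rangle\le\varepsilon D.$$
Applying Proposition 3.1 for each $j$, we obtain a d.c. mapping $y^0:V\to W$ with $|y^0-z|\le c_0D$.

*Step 3. Corrections in the coordinate hyperplanes.* Let $\Pi_j$ be the orthogonal projection onto $e_j^\perp$. For $j=1,\dots,m$ in turn, apply the induction hypothesis, with $\rho_j$, to the family
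$$s\mapsto\Pi_jB_t(y^{j-1}(t)+s),\qquad s\in e_j^\perp,$$
which is admissible by Lemma 3.1. We obtain d.c. mappings $\sigma^j:V\to e_j^\perp$ and $y^j:=y^{j-1}+\sigma^j$, and vectors $b^j(t)\in B_t(y^j(t))$, such that
$$|\Pi_jb^j|\le3\rho_j,\qquad\langle b^j,\sigma^j\rangle\le-\rho_j|\sigma^j|.\tag{8}$$
We also have
$$d\big(0,B_t(y^{j-1}(t))\big)<\rho_j\ \Longrightarrow\ y^j(t)=y^{j-1}(t).\tag{9}$$
We shall prove (7) for $\varphi:=y^m$. From now on $t$ is fixed and mostly omitted.

*Step 4. The corrections are small.* Let $(\beta_I)$ be probability weights with $\beta_I\le2\alpha_I$, and let $b\in B_t(y)$. Monotonicity gives
$$\langle b,Y_I-y\rangle\le\langle p_I,Y_I-y\rangle\le r\big(|Y_I-z|+|z-y|\big).$$
Therefore
$$\Big\langle b,\sum_I\beta_IY_I-y\Big\rangle\le r\big(2D+|z-y|\big).\tag{10}$$
Taking $\beta=\alpha$ and $(y,b)=(y^j,b^j)$, and using (8), we get
$$\rho_j|\sigma^j|-L|z-y^{j-1}|\le r\big(2D+|z-y^{j-1}|+|\sigma^j|\big).$$
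Hence $\rho_1|\sigma^j|\le4L|z-y^{j-1}|+4rD$. By the definition of $c_j$,
$$|y^j-z|\le c_jD\le\frac D{4m}\qquad(j=0,\dots,m).\tag{11}$$

*Step 5. One of the corrections succeeds.* If $D=0$, then $y^m=z=Y_I$ for all $I$. Thus $p_I\in B_t(y^m)$, and (7) holds.

If $D>0$, choose $j$ with $\sum_I\alpha_I|\langle Y_I-z,e_j\rangle|\ge D/m$. Put
$$\theta_I:=\operatorname{sign}\langle Y_I-z,e_j\rangle,\qquad\bar\theta:=\sum_I\alpha_I\theta_I,\qquad\beta^\pm_I:=\alpha_I\Big(1\pm\frac{\theta_I-\bar\theta}2\Big).$$
Both $\beta^+$ and $\beta^-$ are allowed in (10). They satisfy $\sum_I\beta_I^\pm Y_I=z\pm w$, where
$$w:=\frac12\sum_I\alpha_I\theta_I(Y_I-z),\qquad|w|\le\frac D2,\qquad\langle w,e_j\rangle\ge\frac D{2m}.$$
Apply (10) to $(y^j,b^j)$, choosing the sign so that $\pm\langle b^j,e_j\rangle\ge0$. By (8) and (11),
$$|\langle b^j,e_j\rangle|\frac D{4m}-3\rho_jD\le\langle b^j,z\pm w-y^j\rangle\le3rD.$$
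It follows that $|\langle b^j,e_j\rangle|\le18m\rho_j$, and so $|b^j|\le21m\rho_j<\rho_{j+1}$. By (9), the later corrections vanish at $t$. Thus $y^m=y^j$, and (7) holds because $\rho_{j+1}\le\rho$. □

*Remark 3.1* The index $j$ in Step 5 may depend on $t$ in a very irregular way. This causes no difficulty, because the construction of $\varphi$ never uses it. The earlier corrections move the point very little, and the later ones do not move it at all.

## 4 On the sets which determine the boundary and the skeleta

We begin with a normalization. Let $A$ be maximal monotone on $\mathbb R^n$ and let $\bar u\in A(\bar x)$. After translations we may assume that $\bar x=\bar u=0$. By (M3), the operator $(A^{-1}+N_{\mathbb B})^{-1}$ is maximal monotone. Its range lies in $\mathbb B$, and its values agree with those of $A$ inside $\operatorname{int}\mathbb B$. For statements which only involve values near $\bar u$, we may thus assume that
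$$\bar x=\bar u=0\qquad\text{and}\qquad A(x)\subset\mathbb B\ \text{ for all }x.\tag{12}$$

Let then $V\ne\{0\}$ be a subspace and let $\Pi$ be the orthogonal projection onto $V^\perp$. The family
$$A_t(y):=\Pi A(t+y),\qquad t\in V,\ y\in V^\perp,\tag{13}$$
is admissible. Indeed, maximality follows from (M1). For (a), take as $\tau$ the $V$-component of any $p\in A(t+y)$ with $\Pi p=q$. For (b), monotonicity and $0\in A(0)$ give $\langle q,y\rangle\ge-|t|$.

**Proposition 4.1** *Let $A$ be maximal monotone on $\mathbb R^n$, let $0\le k\le n-1$, and let $\bar u\in\operatorname{ext}_kA(\bar x)$. For every $\delta>0$ there is an $(n-k)$-dimensional d.c. sector $\Sigma$ at $\bar x$ such that $d(\bar u,A(x))<\delta$ for all $x\in\Sigma$.*

*Proof* Assume $\delta<1$ and (12), and put $K:=A(0)$. Choose a subspace $V\subset\operatorname{lin}(K,0)^\perp$ of dimension $n-k$. Then $0$ is an extreme point of the compact convex set $K\cap V$. By Straszewicz's theorem [14, Theorem 18.6], it is a limit of exposed points of this set. Hence there is a unit vector $e\in V$ such that every maximizer of $\langle\cdot,e\rangle$ on $K\cap V$ has norm less than $\delta$.

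For $0<\rho<1$, apply Theorem 3.1 to the family (13). We obtain a d.c. mapping $\varphi_\rho:V\to V^\perp$ and vectors $p_\rho(t)\in A(t+\varphi_\rho(t))$ with
$$|\Pi p_\rho(t)|\le3\rho,\qquad\langle p_\rho(t),\varphi_\rho(t)\rangle\le-\rho|\varphi_\rho(t)|.$$
For $a\in K\cap V$, monotonicity gives $\langle p_\rho(t)-a,t+\varphi_\rho(t)\rangle\ge0$. Consequently,
$$\langle p_\rho(t)-a,t\rangle\ge\rho|\varphi_\rho(t)|\ge0.\tag{14}$$
The choice $a=0$ shows that $|\varphi_\rho(t)|\le|t|/\rho$. In particular, $\varphi_\rho(0)=0$.

We claim that the sector (2) with $\varphi=\varphi_\rho$ and $\eta=\rho^2$ has the required property when $\rho$ is small. Otherwise there are $\rho_i\downarrow0$ and $t_i\in V$ with $0<|t_i|<\rho_i^2$ and $t_i/|t_i|\to e$, such that $p_i:=p_{\rho_i}(t_i)$ satisfies $|p_i|\ge\delta$. We may assume that $p_i\to p$. Since $t_i+\varphi_{\rho_i}(t_i)\to0$ and $\Pi p_i\to0$, we have $p\in K\cap V$. Dividing (14) by $|t_i|$ and passing to the limit shows that $p$ maximizes $\langle\cdot,e\rangle$ on $K\cap V$. Hence $|p|<\delta$, a contradiction. □

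The next proposition shows that no sector can be dispensed with, even for subdifferentials.

**Proposition 4.2** *Let $0\le k\le n-1$ and let $\Sigma$ be an $(n-k)$-dimensional d.c. sector at $\bar x$. There are a Lipschitz convex function $f:\mathbb R^n\to\mathbb R$ and a point $\bar u\in\operatorname{ext}_k\partial f(\bar x)$ with the following property. If $x_j\to\bar x$, $x_j\ne\bar x$, and $d(\bar u,\partial f(x_j))\to0$, then $x_j\in\Sigma$ for all large $j$.*

*Proof* Let $\bar x=0$ and let $\Sigma$ be given by (2). In an orthonormal basis of $V^\perp$ write $\varphi_i=g_i-h_i$, with $g_i,h_i$ convex and Lipschitz. Put $H:=\sum_i(g_i+h_i)$ and define
$$f(t+y):=\sum_{i=1}^k|y_i-\varphi_i(t)|+H(t)+|t|,\qquad t\in V,\ y\in V^\perp.$$
This function is convex, since
$$|y_i-\varphi_i|+g_i+h_i=\max\{y_i+2h_i,\,-y_i+2g_i\}.\tag{15}$$

Let $K:=\partial f(0)$. As $\min_yf(t+y)=H(t)+|t|$ and $f(0)=H(0)$, we have
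$$K\cap V=\partial H(0)+(\mathbb B\cap V).$$
Choose an extreme point $u_0$ of the face of $\partial H(0)$ on which $\langle\cdot,e\rangle$ is maximal, and put $\bar u:=u_0+e$. Then $\bar u$ is an extreme point of the corresponding face of $K\cap V$, and hence of $K\cap V$. Thus $\operatorname{lin}(K,\bar u)\cap V=\{0\}$, so that $\bar u\in\operatorname{ext}_kK$.

Let $0\ne x_j=t_j+y_j\to0$ and let $p_j\in\partial f(x_j)$ converge to $\bar u$. Off the graph of $\varphi$, every subgradient has a $V^\perp$-coordinate equal to $\pm1$. Since $\bar u\in V$, for large $j$ we must have $y_j=\varphi(t_j)$. Then $t_j\ne0$, and $|y_j|/|t_j|$ is bounded.

Let $\tilde e$ be a cluster point of $t_j/|t_j|$. Since $u_0+\tilde e\in K\cap V$, monotonicity gives
$$\langle p_j-u_0-\tilde e,\,t_j+y_j\rangle\ge0.$$
Dividing by $|t_j|$ and passing to the limit, we get $\langle e-\tilde e,\tilde e\rangle\ge0$, that is, $\tilde e=e$. Hence $t_j/|t_j|\to e$, and $x_j\in\Sigma$ for large $j$. □

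**Theorem 4.1** *Let $\bar x\in\mathbb R^n$, $E\subset\mathbb R^n\setminus\{\bar x\}$ and $0\le k\le n-1$. The following are equivalent:*

(i) *$E$ meets every $(n-k)$-dimensional d.c. sector at $\bar x$;*

(ii) *$\operatorname{ext}_kA(\bar x)\subset A_E(\bar x)$ for every maximal monotone operator $A$ on $\mathbb R^n$;*

(iii) *$\operatorname{ext}_k\partial f(\bar x)\subset(\partial f)_E(\bar x)$ for every convex function $f:\mathbb R^n\to\mathbb R$.*

*Proof* Assume (i), and let $\bar u\in\operatorname{ext}_kA(\bar x)$ and $\delta>0$. Decreasing $\eta$, we may suppose that the sector of Proposition 4.1 lies within distance $\delta$ of $\bar x$. It contains a point $x\in E$, and $d(\bar u,A(x))<\delta$. This proves (ii). Clearly (ii) implies (iii). Finally, if $E$ misses a sector as in (i), then Proposition 4.2 shows that (iii) fails. □

**Corollary 4.1** *Let $E\subset\mathbb R^n\setminus\{\bar x\}$. The equality*
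$$\operatorname{bd}\partial f(\bar x)=\limsup_{x\to\bar x,\ x\in E}\partial f(x)$$
*holds for every convex $f:\mathbb R^n\to\mathbb R$ if and only if $E$ meets every arc of finite total curvature issuing from $\bar x$. In that case $\operatorname{bd}A(\bar x)=A_E(\bar x)$ for every maximal monotone operator $A$ on $\mathbb R^n$.*

*Proof* Take $k=n-1$ in Theorem 4.1. The inclusion $A_E(\bar x)\subset\operatorname{bd}A(\bar x)$ follows from (1). □

*Remark 4.1* An $(n-k)$-dimensional sector is a bi-Lipschitz image of an open subset of $\mathbb R^{n-k}$. The $k$-skeleton therefore survives the deletion of any set of zero $(n-k)$-dimensional Hausdorff measure, or of topological dimension less than $n-k$. These conditions are not necessary. For example, neither half of the graph of the $C^1$ function $t\mapsto t^3\sin(|t|^{-3/2})$ has finite total curvature near the origin. This graph can thus be deleted in (1) at $\bar x=0$, whereas the parabola of Sect. 1 cannot.

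**Corollary 4.2** *Let $A$ be maximal monotone on $\mathbb R^n$, let $0\le k\le n-1$, and let $S$ be the set of points $x\ne\bar x$ at which $A(x)$ is a singleton. If $\operatorname{ext}_kA(\bar x)\not\subset A_S(\bar x)$, then $A(x)$ has more than one element at every point of some $(n-k)$-dimensional d.c. sector at $\bar x$.*

*Proof* Take $\bar u\in\operatorname{ext}_kA(\bar x)\setminus A_S(\bar x)$. There is $\delta>0$ such that $d(\bar u,A(x))\ge\delta$ for all $x\in S$ near $\bar x$. Apply Proposition 4.1 and decrease $\eta$. □

*Remark 4.2* For $A=\partial f$, $n=2$ and $k=1$, this recovers [20, Theorem 3.1]. In general, if $k=\dim\operatorname{lin}(A(\bar x),\bar u)$, then $n-k$ is at least the dimension of the normal cone to $A(\bar x)$ at $\bar u$, which is the quantity used in [1]. It can be larger, as at an inner point of a segment in the boundary of a smooth convex body in $\mathbb R^3$ without two-dimensional faces.

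The sector in Proposition 4.1 depends on $\delta$. In the case of arcs this dependence can be removed, so that the sequences in (1) can be replaced by curves.

**Theorem 4.2** *Let $A$ be maximal monotone on $\mathbb R^n$, let $\bar u\in\operatorname{bd}A(\bar x)$, and let $e$ be a unit outer normal to $A(\bar x)$ at $\bar u$. There is a d.c. arc $x(t)=\bar x+te+\varphi(t)$, $0<t<\eta$, such that $\varphi(t)=o(t)$ and $d(\bar u,A(x(t)))\to0$ as $t\downarrow0$.*

*Proof* Assume (12), and use (13) with $V=\mathbb Re$, identified with $\mathbb R$. Let $\rho>0$, and let $z:\mathbb R\to e^\perp$ be d.c. with $z(t)=o(t)$ as $t\downarrow0$. Apply Theorem 3.1 to the family $s\mapsto A_t(z(t)+s)$. We obtain a d.c. mapping $\psi=z+\sigma$ and vectors $p(t)\in A(te+\psi(t))$ with $|\Pi p(t)|\le3\rho$ and
$$0\le\langle p(t),te+\psi(t)\rangle\le t\langle p(t),e\rangle+3\rho|z(t)|-\rho|\sigma(t)|.\tag{16}$$
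Hence $\sigma(t)\to0$ as $t\downarrow0$, and the cluster points of $p(t)$ belong to $A(0)$. This gives $\limsup_{t\downarrow0}\langle p(t),e\rangle\le0$. Returning to (16), we find that $\sigma(t)=o(t)$ and $\langle p(t),e\rangle\to0$. Therefore
$$\psi(t)=o(t)\qquad\text{and}\qquad d(0,A(te+\psi(t)))<4\rho\ \text{ for small }t>0.\tag{17}$$
Moreover, $\psi(t)=z(t)$ whenever $d(0,A(te+z(t)))<\rho$.

First use this construction with $z=0$ and $\rho=1/j$. It provides $t_j>0$ and $y_j\in e^\perp$ such that
$$t_{j+1}\le t_j/2,\qquad|y_j|\le2^{-j}t_j,\qquad d(0,A(t_je+y_j))<4/j.$$
Now let $z$ be the piecewise affine interpolation of the points $(t_j,y_j)$, equal to $0$ on $(-\infty,0]$ and constant on $[t_1,\infty)$. Its slope on $[t_{j+1},t_j]$ has norm at most $3\cdot2^{-j}$. Hence $z$ is d.c. and $z(t)=o(t)$.

Let $\psi_i$ be the mapping obtained from this $z$ with $\rho=1/i$. Then $\psi_i(t_j)=y_j$ for all $j\ge4i$. The right derivative $\psi_i'$ is right-continuous, has bounded variation, and vanishes at $0$. Its variation on $[0,s]$ thus tends to $0$ with $s$. Choose $j_1<j_2<\cdots$, with $j_i\ge4i$, so that for $s_i:=t_{j_i}$ the variation of $\psi_i'$ on $[0,s_i]$ is at most $2^{-i}$ and the inequality in (17) holds for $\psi_i$ on $(0,s_i]$.

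Define $\varphi(0):=0$ and $\varphi:=\psi_i$ on $[s_{i+1},s_i]$. The pieces agree at their common endpoints, and $|\varphi'|\le2^{-i}$ on $[s_{i+1},s_i)$. So $\varphi$ is Lipschitz, $\varphi(t)=o(t)$, and the variation of $\varphi'$ is at most $3\sum_i2^{-i}$. Since $d(0,A(te+\varphi(t)))<4/i$ on $[s_{i+1},s_i]$, the proof is complete. □

## 5 Calmness moduli of linear semi-infinite systems

Let $T$ be a compact Hausdorff space. For $(a,b)\in C(T,\mathbb R^{n+1})$ consider the feasible set
$$\mathcal F(a,b):=\{x\in\mathbb R^n\mid\langle a_i,x\rangle\le b_i,\ i\in T\}.$$
As in [4], the space $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and dual distance $d_*$. Parameters are measured by $\max_{i\in T}\max\{\|a_i\|_*,|b_i|\}$. The calmness modulus $\operatorname{clm}\mathcal F((\bar a,\bar b),\bar x)$ is the infimum of the constants $\kappa\ge 0$ such that the $\|\cdot\|$-distance from $x$ to $\mathcal F(\bar a,\bar b)$ is at most $\kappa\|(a,b)-(\bar a,\bar b)\|$, for all $(a,b)$ near $(\bar a,\bar b)$ and all $x\in\mathcal F(a,b)$ near $\bar x$.

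Put $\bar s(x):=\max_{i\in T}\{\langle\bar a_i,x\rangle-\bar b_i\}$. For $E=\mathbb R^n$ and $\bar x\in\mathcal F(\bar a,\bar b)$, it is known that
$$\operatorname{clm}\mathcal F((\bar a,\bar b),\bar x)=\frac{\|\bar x\|+1}{\displaystyle\liminf_{x\to\bar x,\ x\in E,\ \bar s(x)>0}d_*(0,\partial\bar s(x))};\tag{18}$$
see [4, Proposition 2.1], which rests on [5, 10]. Here $1/0=+\infty$, and a lower limit over the empty set is $+\infty$. If moreover $\mathcal F(\bar a,\bar b)=\{\bar x\}$, the denominator equals $d_*(0,\operatorname{bd}\partial\bar s(\bar x))$ [4, Proposition 4.1]. We now determine all the sets $E$ for which (18) remains valid. The index set $T$ is allowed to vary with the system.

**Theorem 5.1** (i) *Let $\bar x\in\mathbb R^n$ and $E\subset\mathbb R^n\setminus\{\bar x\}$. Then (18) holds for all systems with $\mathcal F(\bar a,\bar b)=\{\bar x\}$ if and only if $E$ meets every d.c. arc at $\bar x$.*

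(ii) *Let $E\subset\mathbb R^n$. Then (18) holds for all systems and all their feasible points if and only if $E$ meets every d.c. arc in $\mathbb R^n$.*

*Proof* (i) Suppose that $E$ meets every d.c. arc at $\bar x$. We have $\bar s(x)>0$ for $x\ne\bar x$, and $\partial\bar s$ is locally bounded. The denominator in (18) is therefore $d_*(0,(\partial\bar s)_E(\bar x))$. By Corollary 4.1 it equals $d_*(0,\operatorname{bd}\partial\bar s(\bar x))$, as required.

Conversely, suppose that $E$ misses the d.c. arc $\{\bar x+te+\varphi(t)\mid0<t<\eta\}$, and let $v\in e^\perp$ be the right derivative of $\varphi$ at $0$. Subtracting tangents, for $t\ge0$ we can write
$$\varphi_i(t)=tv_i+g_i(t)-h_i(t),$$
where $g_i,h_i$ are convex, Lipschitz, nonnegative and $o(t)$ as $t\downarrow0$. Extend $g_i$ and $h_i$ by zero to $t<0$, and redefine $\varphi$ there by the same formula. For $\varepsilon>0$ let
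$$f(\bar x+te+y):=\sum_{i=1}^{n-1}\big(|y_i-\varphi_i(t)|+g_i(t)+h_i(t)\big)+\max\{-t,\varepsilon t\},\qquad y\in e^\perp.$$
As in (15), $f$ is convex. It vanishes at $\bar x$ and is positive elsewhere.

Let $x=\bar x+te+y\in E$ be close to $\bar x$, and let $p\in\partial f(x)$. If $y\ne\varphi(t)$, then $|p|\ge1$. Otherwise $t<0$, and then $\langle p,e+v\rangle=-1$. In both cases $|p|\ge1/|e+v|$, a bound independent of $\varepsilon$. On the other hand, $0\in\partial f(\bar x)$ and $f'(\bar x;e+v)=\varepsilon$, so that $d(0,\operatorname{bd}\partial f(\bar x))\le\varepsilon$. By the equivalence of norms, for small $\varepsilon$ we get
$$d_*(0,\operatorname{bd}\partial f(\bar x))<\liminf_{x\to\bar x,\ x\in E}d_*(0,\partial f(x)).$$

Finally, take the compact index set $T:=\{(x,p)\mid|x-\bar x|\le1,\ p\in\partial f(x)\}$, with
$$\bar a_{(x,p)}:=p,\qquad\bar b_{(x,p)}:=\langle p,x\rangle-f(x).$$
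Then $\bar s=f$ on $\bar x+\mathbb B$. Since $\bar s$ is convex, $\mathcal F(\bar a,\bar b)=\{\bar x\}$, and (18) fails for this system.

(ii) Necessity follows from (i), applied at each point. For sufficiency, consider a feasible system and a point $x$ with $\bar s(x)>0$. Then $0\notin\partial\bar s(x)$, so any element of minimal dual norm in $\partial\bar s(x)$ lies on its boundary. By Corollary 4.1, applied at $x$ to $E\setminus\{x\}$, this element is a limit of subgradients at points of $E$ converging to $x$. These points eventually satisfy $\bar s>0$. Hence restricting the lower limit in (18) to $E$ does not change its value. □

*Remark 5.1* When $\mathcal F(\bar a,\bar b)=\{\bar x\}$, apply Theorem 4.2 to a point of $\operatorname{bd}\partial\bar s(\bar x)$ of minimal dual norm. Together with (1), it shows that $d_*(0,\operatorname{bd}\partial\bar s(\bar x))$ is the limit of $d_*(0,\partial\bar s(x))$ along a single arc of finite total curvature. This applies in particular to the level set mapping of a linear semi-infinite program with a unique solution, whose modulus enters the bound for the argmin mapping in [4, Theorem 4.1].
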